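# Fast Incremental Gradient Methods with Very Few Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear convergence rates of Finito and SAGA are proved under independent sampling, which uses about $n\log_2 n$ random bits per pass over $n$ terms. Some randomness is unavoidable, since deterministic incremental methods are no faster than batch methods in the worst case. We show that an exponentially smaller amount is enough.

Our first method is a damped form of SAGA that reads the data with a random offset and a random constant stride. It uses about $2\log_2 n$ bits per pass and needs $O((n+\kappa\log^2 n)\log(1/\epsilon))$ gradient evaluations, where $\kappa$ is the condition number. Our second method removes the logarithmic loss and is accelerated. It needs $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ evaluations and $O(\log^4 n)$ bits per pass. Both methods allow non-differentiable regularisers, and the second also covers non-strongly convex problems.

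We also prove a lower bound on the number of random bits. The first method attains it up to a constant factor when $n\ge\kappa^{1+\delta}$ and $\epsilon\le 1/n$.

## 1 Introduction and Overview

The main theorems of Defazio (2014) concern an average of $n$ smooth, strongly convex terms. They show that SAGA reaches accuracy $\epsilon$ in $O((n+\kappa)\log(1/\epsilon))$ gradient evaluations, as does Finito when $n\ge2\kappa$. Both proofs use a fresh independent index at every step. The thesis names the role of this randomness as its central open problem.

Later work settled the two extreme cases. With independent sampling, the complexity improves to $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ (Allen-Zhu, 2017; Lan and Zhou, 2018). Woodworth and Srebro (2016) showed that this is optimal at high accuracy once $\kappa$ exceeds a constant multiple of $n$. They also showed that deterministic methods need order $n\sqrt\kappa\log(1/\epsilon)$ evaluations.

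In this work we keep the accelerated rate and remove nearly all of the randomness. The difficulty is that a short random seed is revealed by the first few indices. From then on the gradient estimate is no longer conditionally unbiased, and the usual proofs fail. We replace unbiasedness by a deterministic inequality, obtained by damping the iterates slightly at every dyadic time scale.

Sections 3 and 4 give the methods and their rates, and Section 5 compares them with earlier work. The convergence proofs are in Sections 7 and 8. The lower bound is in Section 9.

## 2 Problem Setup

We minimise
$$F(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=0}^{n-1}f_i(x),\qquad x\in\mathbb R^d .$$
Each $f_i$ is convex and $L$-smooth, $h$ is closed, proper and convex, and a minimiser $x^*$ exists. We access $h$ through
$$\operatorname{prox}^h_\lambda(v)=\arg\min_x\left\{h(x)+\tfrac\lambda2\|x-v\|^2\right\}.$$
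When $F$ is $\mu$-strongly convex we write $\kappa=L/\mu$. An *epoch* is $n$ evaluations of term gradients.

We assume that $n=2^q$ with $q\ge2$. For any other $n\ge2$, append zero terms and rescale the others so that $f$ is unchanged. This at most doubles $n$ and $L$.

### 2.1 Data access order

**Definition.** A *strided order* is the sequence
$$j_k=(o+sk)\bmod n,\qquad k=0,\dots,n-1,$$
where the offset $o$ is a uniform residue and the stride $s$ is an independent uniform odd residue.

A strided order visits every index once. Drawing it takes exactly $2q-1$ fair bits.

### 2.2 Additional notation

For a table of vectors $v=(v_i)$ we write $\bar v$ for its average and
$$\|v\|_S^2=\frac1{|S|}\sum_{i\in S}\|v_i\|^2.$$
We write $\|v\|_n$ when $S$ contains every index. The Bregman divergence is $D_f(x,y)=f(x)-f(y)-\langle f'(y),x-y\rangle$. The standard facts (A1)–(A4) are stated in the appendix.

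## 3 The Strided SAGA Algorithm

In this section $h$ is $\mu$-strongly convex. This includes the case where each $f_i$ is $\mu$-strongly convex, since $\frac\mu2\|x\|^2$ can be moved from the terms into $h$.

Let $a=q/(q+1)$ and $\alpha=a^q\ge1/e$. Define $\omega>0$ and the step size $\gamma$ by
$$\omega(1+\omega)=\frac{\alpha n\mu}{q^2L},\qquad \gamma=\frac1{2q^2L(1+\omega)}.\tag{1}$$
It follows that $\alpha\gamma n=\omega/(2\mu)$ and $\gamma\le1/(8L)$.

> **Algorithm 1: Strided SAGA, one epoch.** The input is a point $x$ and a table $g$.
>
> 1. Draw a fresh strided order. The average $\bar g$ is held fixed during the epoch.
> 2. Compute $\hat x=\operatorname{Sweep}(\{0,\dots,n-1\},x)$, where $\operatorname{Sweep}(J,u)$ is defined recursively.
>    - If $J=\{k\}$, set $j=j_k$, $\phi_j=u$ and $g_j^+=f_j'(u)$, and return
>    $$w_k=\operatorname{prox}^h_{1/\gamma}\big(u-\gamma[g_j^+-g_j+\bar g]\big).$$
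>    - Otherwise let $J_1$ and $J_2$ be the first and second halves of $J$, and return
>    $$(1-a)u+a\operatorname{Sweep}\big(J_2,\operatorname{Sweep}(J_1,u)\big).$$
> 3. Return the point $x^+=(\hat x+\omega\bar w)/(1+\omega)$ and the table $g^+$.

Thus the method takes SAGA steps, and at the end of each dyadic block it moves a fraction $1/(q+1)$ of the way back to where that block began.

**Theorem 1.** *Start from $x^0$ with $g_i=f_i'(x^0)$. After $t$ epochs, which use $(2q-1)t$ random bits in total,*
$$\mathbb E\|x^t-x^*\|^2\le(1+\omega)^{-t}\left[\|x^0-x^*\|^2+\frac{\omega}{\mu(1+\omega)}D_f(x^0,x^*)\right].$$

The proof is in Section 7. Equation (1) gives $\omega\ge\min\{1,\,n/(2eq^2\kappa)\}$, so the complexity is
$$O\big((n+\kappa\log^2n)\log(1/\epsilon)\big).$$
It also gives $(1+\omega)^{-1}\le q\sqrt{e\kappa/n}$. The contraction factor per epoch therefore tends to zero as $n$ grows with $\kappa$ fixed, whereas the factor in the Finito theorem is about $e^{-1/2}$.

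## 4 The Accelerated Algorithm

We now assume only that $F$ is $\mu$-strongly convex, and we allow $\mu=0$. The second method applies momentum to the Moreau envelope of $F$. It estimates each envelope gradient by running Algorithm 1 on a large batch.

Let $B$ be the largest power of two not exceeding $\min\{q^3,n/4\}$. Set
$$m=\frac nB,\qquad K=400q^3,\qquad \lambda=\max\left\{\mu,\frac{KL}m\right\},$$
$$\rho=\frac1B,\qquad A=1-\frac\rho4,\qquad \nu=A+\frac14 .$$
Then $m\ge4$. Since $q^3\le4n$, we also have
$$400B\le K\le6400B.\tag{2}$$

> **Algorithm 2: $\operatorname{Solve}(S,y,g)$.**
>
> 1. Set $c=\bar g-\frac1{|S|}\sum_{i\in S}g_i$.
> 2. Run six epochs of Algorithm 1 on the terms $(f_i)_{i\in S}$ with regulariser $h+\langle c,\cdot\rangle+\frac\lambda2\|\cdot-y\|^2$. Use $|S|$ and $\lambda$ in place of $n$ and $\mu$. Start from $y$ and a copy of $(g_i)_{i\in S}$.
> 3. Return the final table $(g_i^+)_{i\in S}$ and the point
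> $$w=\operatorname{prox}^h_\lambda\Big(y-\frac1\lambda\Big[c+\frac1{|S|}\sum_{i\in S}g_i^+\Big]\Big).$$

> **Algorithm 3: Accelerated method.** Initialise $x=z=\tilde y=x^0$ and $g_i=f_i'(x^0)$. For $t=0,1,\dots$:
>
> 1. Set $\theta=2/(t+4B)$ and
> $$y=\nu\theta z+\tfrac{\rho-\theta}4\,\tilde y+A(1-\theta)x.$$
> 2. Let $S$ be the first $m$ indices of a fresh strided order, and obtain $w$ from $\operatorname{Solve}(S,y,g)$.
> 3. Set $x\leftarrow w$ and $z\leftarrow z+(w-y)/(4\nu\theta)$.
> 4. With probability $\rho$, set $\tilde y\leftarrow y$ and replace $g$ by the table returned by $\operatorname{Solve}(\{0,\dots,n-1\},y,g)$.
>
> If $\mu>0$, reset $z\leftarrow x$ and $t\leftarrow0$ after each *cycle* of $t_0=\lceil6B+14\sqrt{\lambda/\mu}\,\rceil$ iterations.

The following is our main result. All implied constants are absolute.

**Theorem 2.** *Let $\Delta=F(x^0)-F(x^*)<\infty$.*

*(a) If $\mu>0$, then after $r\ge1$ cycles*
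$$\mathbb E\|x-x^*\|^2\le\frac{24\Delta}{\mu}\,2^{-r}.$$
*These cycles use $O(r(n+\sqrt{n\kappa}))$ evaluations in expectation, and at most $O(r(1+\sqrt{\kappa/n})\log^4n)$ random bits.*

*(b) If $\mu=0$, then for any $k\ge n$ the method, followed by a clean-up step, returns a point $x''$ with*
$$\mathbb E[F(x'')]-F(x^*)=O\!\left(\frac{n^2\Delta+nL\|x^0-x^*\|^2}{k^2}\right).$$
*It uses $O(k+n\log n)$ evaluations in expectation, and $O((k/n)\log^4n)$ random bits.*

The proof and the clean-up step are in Section 8.

## 5 Relation to Existing Methods

The table shows orders of magnitude for strongly convex problems. The factor $\log(1/\epsilon)$ is omitted from the evaluation counts.

| Method | Evaluations | Random bits per epoch |
|---|---|---|
| Accelerated batch gradient | $n\sqrt\kappa$ | $0$ |
| SAGA; Finito when $n\ge2\kappa$ | $n+\kappa$ | $n\log n$ |
| Katyusha | $n+\sqrt{n\kappa}$ | $n\log n$ |
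| Katyusha with pairwise independent batches | $n+\sqrt{n\kappa}$ | $\sqrt n\log n$ |
| **Theorem 1** | $n+\kappa\log^2n$ | $\log n$ |
| **Theorem 2** | $n+\sqrt{n\kappa}$ | $\log^4n$ |

### 5.1 Independent sampling

The fourth row is the smallest bit count that we can extract from earlier analyses at the accelerated rate. Katyusha keeps its complexity with batches of size up to $\sqrt n$ (Allen-Zhu, 2017), and only the mean and variance of each batch enter its proof.

Hannah et al. (2018) showed that SVRG gains a further factor of $\log(n/\kappa)$ when $n\gg\kappa$. Theorem 1 has the same gain once $n\ge\kappa\log^3n$. Jin et al. (2025) reuse samples between subproblems to save sample queries, but each subproblem still uses many independent samples.

### 5.2 Permuted orders

Huang et al. (2021) and Medyakov et al. (2025) prove $O(n\kappa\log(1/\epsilon))$ bounds for shuffled and cyclic methods. Malinovsky et al. (2021) obtain faster rates for reshuffled SVRG on large datasets.

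The last of these is closest to our analysis. Following Mishchenko et al. (2020), it measures an order through partial sums of gradients at the solution. We use the same idea. The damping is what reduces the cost of those partial sums to a factor of $\log^2n$.

### 5.3 Sources of the techniques

Sampling along a random progression is due to Chor and Goldreich (1989). Odd multipliers modulo $2^q$ are standard in hashing (Dietzfelbinger et al., 1997). Nested averaging appears in Multilayer Lookahead (Pushkin and Barba, 2021), and our dyadic accounting resembles the proof of the Rademacher–Menshov inequality.

The outer recursion of Algorithm 3 is that of loopless Katyusha (Kovalev et al., 2020). Acceleration through proximal subproblems follows Lin et al. (2015), and batch proximal steps were studied by Wang et al. (2017). Lemma 5 uses the table as a lower bound on $F$, as Finito does.

## 6 Implementation

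1. Algorithm 1 uses one gradient and one proximal operation per step. The damping adds $n-1$ vector averages per epoch and a stack of $q$ vectors.
2. The table can be overwritten in place, since each index occurs once per epoch. The points $\phi_i$ need not be stored, and only the sum of the $w_k$ is required.
3. Each index of a strided order follows from the previous one by an addition and a bit mask.

## 7 Strided SAGA Theory

Unless stated otherwise, expectations in this section are over the order of one epoch, given its input $(x,g)$. We begin with the only variance estimate that we need.

**Lemma 3.** *Each $j_k$ is uniformly distributed. If $J$ consists of $2^l$ consecutive positions, then for any fixed table $v$,*
$$\mathbb E\Big\|\sum_{k\in J}(v_{j_k}-\bar v)\Big\|^2\le|J|\,\|v\|_n^2 .$$

*Proof.* The offset makes each $j_k$ uniform and independent of $s$. Centring $v$ does not increase $\|v\|_n$, so assume $\bar v=0$. The diagonal terms of the square contribute $|J|\|v\|_n^2$.

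For distinct $k,k'\in J$, the difference $k-k'$ is an odd multiple of $2^b$ for some $b<l$. The pair $(j_k,j_{k'})$ is then uniform over the $n^2/2^{b+1}$ ordered pairs of residues whose difference is an odd multiple of $2^b$. The set $J$ contains $|J|^2/2^{b+1}$ ordered pairs of this type. The off-diagonal terms therefore contribute
$$\frac{|J|^2}{n^2}\sum_{i\not\equiv i'\ (\mathrm{mod}\ 2^l)}\langle v_i,v_{i'}\rangle
=-\frac{|J|^2}{n^2}\sum_{c=0}^{2^l-1}\Big\|\sum_{i\equiv c\ (\mathrm{mod}\ 2^l)}v_i\Big\|^2\le0.\qquad\square$$

Let $g_i^*=f_i'(x^*)$. At position $k$, with $j=j_k$, the proximal step provides $\zeta_k\in\partial h(w_k)$ such that
$$\phi_j-w_k=\gamma\,(g_j^+-g_j+\bar g+\zeta_k).\tag{3}$$
Define
$$\delta_k=g_j^+-g_j^*,\qquad \xi_k=(g_j^*-g_j)-(f'(x^*)-\bar g),$$
$$\beta_k=\langle\delta_k,\phi_j-x^*\rangle,\qquad \eta_k=\langle\zeta_k+f'(x^*),w_k-x^*\rangle .$$
Since $-f'(x^*)\in\partial h(x^*)$, facts (A1) and (A2) give
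$$\beta_k\ge\tfrac1L\|\delta_k\|^2,\qquad\eta_k\ge\mu\|w_k-x^*\|^2.\tag{4}$$

For a block $J$ of the recursion, put $\xi_J=\sum_{k\in J}\xi_k$ and define
$$N_{\{k\}}=4\|\xi_k\|^2,\qquad N_J=N_{J_1}+N_{J_2}+q\|\xi_{J_2}\|^2 .$$
These quantities do not involve the iterates of the current epoch. The next lemma holds for every order.

**Lemma 4.** *If a block $J$ of size $2^l$ has input $u$ and output $u'$, then*
$$\|u'-x^*\|^2+\frac1q\|u'-u\|^2\le\|u-x^*\|^2+a^l\gamma\Big[\gamma N_J-2\langle\xi_J,u-x^*\rangle-\sum_{k\in J}(\beta_k+2\eta_k)\Big].$$

*Proof.* We use induction on $l$. For $J=\{k\}$, Equation (3) reads $u-u'=\gamma(\delta_k+\xi_k+\zeta_k+f'(x^*))$. Hence
$$\begin{aligned}
\|u'-x^*\|^2&=\|u-x^*\|^2-\|u'-u\|^2-2\langle u-u',u'-x^*\rangle\\
&=\|u-x^*\|^2-\|u'-u\|^2-2\gamma(\beta_k+\eta_k)\\
&\qquad-2\gamma\langle\xi_k,u-x^*\rangle-2\gamma\langle\delta_k+\xi_k,u'-u\rangle .
\end{aligned}$$
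The last term is at most $\frac12\|u'-u\|^2+4\gamma^2\|\delta_k\|^2+4\gamma^2\|\xi_k\|^2$. By (4) we have $4\gamma^2\|\delta_k\|^2\le\gamma\beta_k$. Since $1/q\le1/2$, the case $l=0$ follows.

For $l\ge1$, let $u_1$ and $u_2$ be the outputs of $J_1$ and $J_2$, and put $\gamma'=a^{l-1}\gamma$. We add the inequalities for the two halves. The inner product for $J_2$ is taken at $u_1$, and we move it to $u$ using
$$-2\gamma'\langle\xi_{J_2},u_1-u\rangle-\frac1q\|u_1-u\|^2\le q\gamma'^2\|\xi_{J_2}\|^2\le\gamma'\gamma q\|\xi_{J_2}\|^2 .$$
This gives
$$\|u_2-x^*\|^2\le\|u-x^*\|^2+\gamma'\Big[\gamma N_J-2\langle\xi_J,u-x^*\rangle-\sum_{k\in J}(\beta_k+2\eta_k)\Big].$$
Finally, $u'=(1-a)u+au_2$ and $(1-a)/a=1/q$, so
$$\|u'-x^*\|^2+\frac1q\|u'-u\|^2=(1-a)\|u-x^*\|^2+a\|u_2-x^*\|^2 .$$
Substituting the previous bound completes the induction. $\square$

### 7.1 Linear convergence

*Proof of Theorem 1.* We use the Lyapunov function
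$$T=2\mu\|x-x^*\|^2+\frac{\omega}{(1+\omega)L}\|g-g^*\|_n^2 .$$
Apply Lemma 4 to the whole epoch $J=\{0,\dots,n-1\}$. The order is a permutation, so $\xi_J=0$.

At each of the $q$ levels of the recursion, the second halves have total size $n/2$. Lemma 3 therefore gives
$$\mathbb E N_J\le\big(4+\tfrac{q^2}2\big)n\|g-g^*\|_n^2\le2q^2n\|g-g^*\|_n^2 .$$
Multiplying the inequality of Lemma 4 by $2\mu$ and using (1), we obtain
$$\mathbb E\left[2\mu\|\hat x-x^*\|^2+\omega(\bar\beta+2\bar\eta)\right]\le T.\tag{5}$$

By (4), $\bar\beta\ge\|g^+-g^*\|_n^2/L$ and $\bar\eta\ge\mu\|\bar w-x^*\|^2$. By convexity,
$$(1+\omega)\|x^+-x^*\|^2\le\|\hat x-x^*\|^2+\omega\|\bar w-x^*\|^2 .$$
The quantity inside the expectation in (5) is thus at least $(1+\omega)T^+$, where $T^+$ is the Lyapunov function at $(x^+,g^+)$. Hence
$$\mathbb E T^+\le\frac{T}{1+\omega}.\tag{6}$$
We chain (6) over the epochs and divide by $2\mu$. For the initial table, (A1) gives $\|g-g^*\|_n^2\le2LD_f(x^0,x^*)$. $\square$

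### 7.2 The table as a lower bound

The accelerated method needs more than closeness to the minimiser. It also needs the tangents in the table to give an accurate lower bound on the optimal value.

**Lemma 5.** *Suppose $\omega\ge4$. Run $t\ge1$ epochs from any point and table, with initial Lyapunov value $T^0$. Let $\ell_i$ be the tangent of $f_i$ at the point $\phi_i$ of the last epoch. Then*
$$\mathbb E\Big[F(x^*)-\min_u\Big\{\frac1n\sum_i\ell_i(u)+h(u)\Big\}\Big]\le2\omega^{-t}T^0 .$$

*Proof.* Consider the last epoch, and let $v=\frac1n\sum_k(g^+_{j_k}+\zeta_k)$. Each level of the recursion multiplies displacements by $a$. Summing (3) thus gives
$$x-\hat x=\alpha\gamma nv=\frac{\omega}{2\mu}v.$$

For $j=j_k$ and any $u$, convexity of $f_j$ and strong convexity of $h$ give
$$\ell_j(u)\ge f_j(x^*)+\langle g_j^+,u-x^*\rangle-\beta_k,$$
$$h(u)\ge h(x^*)+\langle\zeta_k,u-x^*\rangle-\eta_k+\tfrac\mu2\|u-w_k\|^2 .$$
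Here we have bounded $f_j(\phi_j)$ and $h(w_k)$ from below by linearising at $x^*$.

Average these inequalities over $k$, apply Jensen's inequality to the last term, and minimise over $u$. The gap in the statement is then at most
$$\bar\beta+\bar\eta+\frac{\|v\|^2}{2\mu}-\langle v,\bar w-x^*\rangle\le\bar\beta+2\bar\eta+\frac{\|v\|^2}\mu .$$
Since $\omega\ge4$,
$$\frac{\|v\|^2}\mu=\frac{4\mu}{\omega^2}\|x-\hat x\|^2\le\frac{2\mu}\omega\left(\|x-x^*\|^2+\|\hat x-x^*\|^2\right).$$
By (5), the expected gap given the input of the last epoch is at most $2T/\omega$. Applying (6) to the earlier epochs finishes the proof. $\square$

## 8 Theory of the Accelerated Algorithm

Define
$$\Phi(y)=\min_u\left\{F(u)+\tfrac\lambda2\|u-y\|^2\right\}-F(x^*),$$
and let $p(y)$ be the minimiser. Let $g^y$ be the table with entries $f_i'(p(y))$. By (A3), $\Phi$ is convex and $\lambda$-smooth, with $\Phi'(y)=\lambda(y-p(y))$. It is non-negative and vanishes at $x^*$.

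### 8.1 Accuracy of a batch solve

Algorithm 2 gives a biased estimate of $\Phi'(y)$. The next lemma shows that the mean of the estimate still satisfies a convexity inequality. The error in that inequality does not grow with the distance from $y$.

**Lemma 6.** *Fix $y$ and $g$, and put*
$$G=\Phi'(y),\qquad V=\frac1K\left(\frac{\|g-g^y\|_n^2}L+\frac{\|G\|^2}\lambda\right).$$
*Let $S$ be either the first $m$ indices of a strided order or the full index set. Let $(g^+,w)$ be returned by $\operatorname{Solve}(S,y,g)$, and put $\hat G=\lambda(y-w)$. Then*
$$\mathbb E\|\hat G-G\|^2\le2\lambda V,\qquad\mathbb E\|g^+-g^y\|_S^2\le2LV,\tag{7}$$
*and for every fixed $u$,*
$$\Phi(u)\ge\Phi(y)+\langle\mathbb E\hat G,u-y\rangle+\frac1{4L}\|g^u-g^y\|_n^2-2V.\tag{8}$$

*Proof.* Write $p=p(y)$, and define
$$\hat F=\frac1{|S|}\sum_{i\in S}f_i+\langle c,\cdot\rangle+h,\qquad Q=\hat F+\tfrac\lambda2\|\cdot-y\|^2 .$$
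Each sampled index is uniform, so $\mathbb Ec=0$ and $\mathbb E\hat F=F$ pointwise.

**The batch problem.** By the optimality condition for $p$, the vector
$$\xi=c+\frac1{|S|}\sum_{i\in S}g_i^y-f'(p)$$
belongs to $\partial Q(p)$. Lemma 3 gives $\mathbb E\|\xi\|^2\le\|g-g^y\|_n^2/m\le\lambda V$.

Let $\hat p$ minimise $Q$, and put $\hat g_i=f_i'(\hat p)$. By (A1) and (A2),
$$\lambda\|p-\hat p\|^2+\frac1L\|g^y-\hat g\|_S^2\le\langle\xi,p-\hat p\rangle .$$
In particular $\|p-\hat p\|\le\|\xi\|/\lambda$, so the right side is at most $\|\xi\|^2/\lambda$. The initial Lyapunov value of the inner run therefore satisfies
$$T^0\le2\lambda\|y-\hat p\|^2+\frac1L\|g-\hat g\|_S^2\le\frac4\lambda\|G\|^2+\frac2L\|g-g^y\|_S^2+\frac4\lambda\|\xi\|^2 .$$
Hence $\mathbb ET^0\le4KV+4V\le5KV$.

**The inner run.** Since $|S|\lambda\ge KL$, its parameter obeys $\omega(1+\omega)\ge400q/e$. This implies $\omega^2\ge73q$, so $\omega\ge4$ and $\omega^6\ge20K$.

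Let $M$ be $\hat F$ with each $f_i$ replaced by its final tangent $\ell_i$. The returned point $w$ minimises $M+\frac\lambda2\|\cdot-y\|^2$. Put
$$\Gamma=Q(p)-M(w)-\tfrac\lambda2\|w-y\|^2 .$$
By (A2), $Q(p)-Q(\hat p)\le\|\xi\|^2/(2\lambda)$. Applying Lemma 5 conditionally on $S$ then gives
$$\mathbb E\Gamma\le\frac V2+2\omega^{-6}\cdot5KV\le V.$$

**The conclusions.** For every $u$, fact (A1) gives
$$\hat F(p(u))\ge M(p(u))+\frac1{2L}\|g^u-g^+\|_S^2.\tag{9}$$
Take $u=y$ and use the strong convexity of $M+\frac\lambda2\|\cdot-y\|^2$ about $w$. This yields
$$\Gamma\ge\frac1{2L}\|g^y-g^+\|_S^2+\frac\lambda2\|p-w\|^2.\tag{10}$$
Since $\hat G-G=\lambda(p-w)$, this proves (7).

The Moreau envelope of $M$ is convex. At $y$ it has value $Q(p)-\Gamma$ and gradient $\hat G$. Therefore
$$M(p(u))+\tfrac\lambda2\|p(u)-u\|^2\ge Q(p)-\Gamma+\langle\hat G,u-y\rangle .$$
By (10), the last term of (9) is at least $\frac1{4L}\|g^u-g^y\|_S^2-\Gamma$. Combining these bounds,
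$$\hat F(p(u))+\tfrac\lambda2\|p(u)-u\|^2\ge Q(p)+\langle\hat G,u-y\rangle+\frac1{4L}\|g^u-g^y\|_S^2-2\Gamma .$$
The points $p$ and $p(u)$ do not depend on $S$, so taking expectations gives (8). $\square$

### 8.2 One iteration

Define
$$U=\frac1L\|g-g^{\tilde y}\|_n^2,\qquad P=A\Phi(x)+\tfrac14\Phi(\tilde y)+U,\qquad Z=2\lambda\nu^2\|z-x^*\|^2 .$$

**Lemma 7.** *Conditionally on the current state, one iteration of Algorithm 3 satisfies*
$$\mathbb E[P^++\theta^2Z^+]\le(1-\theta)P+\theta^2Z .$$

*Proof.* We use the notation of Lemma 6, and put $D=\|g^{\tilde y}-g^y\|_n^2/L$. Since $z^+=z-\hat G/(4\lambda\nu\theta)$,
$$\theta^2Z^+=\theta^2Z+\nu\theta\langle\hat G,x^*-z\rangle+\frac{\|\hat G\|^2}{8\lambda}.$$

The three weights defining $y$ are non-negative and sum to one. The weight of $\tilde y$ is at least $\rho/8$, because $\theta\le\rho/2$. Averaging (8) at $x^*$, $\tilde y$ and $x$ with these weights gives
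$$\nu\theta\langle\mathbb E\hat G,x^*-z\rangle\le\tfrac{\rho-\theta}4\Phi(\tilde y)+A(1-\theta)\Phi(x)-\Phi(y)-\tfrac\rho{32}D+2V .$$
Also, (7) gives $\mathbb E\|\hat G\|^2/(8\lambda)\le\|G\|^2/(4\lambda)+V/2$.

Next, $x^+=y-\hat G/\lambda$, so smoothness of $\Phi$ gives
$$\mathbb E\Phi(x^+)\le\Phi(y)-\frac{\|G\|^2}{2\lambda}+\frac{\mathbb E\|\hat G-G\|^2}{2\lambda}\le\Phi(y)-\frac{\|G\|^2}{2\lambda}+V .$$
Step 4, together with (7) for the full index set, gives
$$\mathbb E\Phi(\tilde y^+)=(1-\rho)\Phi(\tilde y)+\rho\Phi(y),\qquad\mathbb EU^+\le(1-\rho)U+2\rho V .$$

We now add these bounds. The terms in $\Phi(y)$ cancel, since $A+\rho/4=1$. Using $3/4\le A\le1$ and $\theta\le\rho/2$, we obtain
$$\mathbb E[P^++\theta^2Z^+]\le(1-\theta)P+\theta^2Z-\frac\rho2U-\frac\rho{32}D-\frac{\|G\|^2}{8\lambda}+6V .$$
By the definition of $V$ and (2),
$$6V\le\frac{6\rho}{400}\left(2U+2D+\frac{\|G\|^2}\lambda\right).$$
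The three negative terms absorb this. $\square$

### 8.3 Main proof

*Proof of Theorem 2.* The sequence $\theta_t=2/(t+4B)$ satisfies $(1-\theta_{t+1})/\theta_{t+1}^2\le1/\theta_t^2$. Divide Lemma 7 by $\theta_t^2$ and telescope. After $t\ge1$ iterations without a restart,
$$\mathbb EP^t\le\theta_{t-1}^2\left(\frac{P^0}{\theta_0^2}+Z^0\right)\le\frac{16}{t^2}\left(B^2P^0+\lambda\|z^0-x^*\|^2\right).\tag{11}$$

At initialisation, $\Phi(x^0)\le\Delta$. The optimality condition for $p=p(x^0)$ gives
$$F(x^0)\ge F(p)+\lambda\|x^0-p\|^2+D_f(x^0,p).$$
Thus $U\le2D_f(x^0,p)\le2\Delta$, and the initial value of $P$ is at most $4\Delta$.

An iteration uses $6m+6\rho n=12m$ evaluations in expectation. It draws at most thirteen strided orders and one coin of $\log_2B$ bits, so it uses at most $27q$ bits.

**(a)** Since $F(u)-F(x^*)\ge\frac\mu2\|u-x^*\|^2$ and $\lambda\ge\mu$, we have $\Phi(x)\ge\frac\mu4\|x-x^*\|^2$. Hence
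$$\|x-x^*\|^2\le6P/\mu.$$
Each cycle starts with $z=x$. By (11), it multiplies $\mathbb EP$ by at most
$$\frac{16}{t_0^2}\left(B^2+\frac{6\lambda}\mu\right)\le\frac12 .$$
This proves the error bound.

By (2), $\sqrt{\lambda/\mu}\le1+80B\sqrt{\kappa/n}$, so $t_0=O(B(1+\sqrt{\kappa/n}))$. Multiplying by $12m=12n/B$ gives the evaluation count. Multiplying by $27q$ and using $B\le q^3$ gives the bit count.

**(b)** Run $t=\lceil k/m\rceil$ iterations. Here $\lambda m^2=KLm\le6400nL$, so (11) gives
$$\mathbb E\Phi(x)=O\!\left(\frac{n^2\Delta+nL\|x^0-x^*\|^2}{k^2}\right).$$

The clean-up step works on the terms $f_i$ with regulariser $h+\frac\lambda2\|\cdot-x\|^2$. Run $q$ epochs of Algorithm 1 from $x$ and the table $(f_i'(x))$, obtaining $x'$. Then take one proximal gradient step of size $1/L$, obtaining $x''$. This costs $O(nq)$ evaluations and $O(q^2)$ bits.

Condition on $x$. As in Lemma 6 we have $\omega\ge4$, and
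$$T^0\le(2\lambda+L)\|x-p(x)\|^2\le\left(4+\frac{2L}\lambda\right)\Phi(x).$$
By (6), $\mathbb E\|x'-p(x)\|^2\le T^0/(2\lambda n^2)$. Since $L/\lambda\le n$, fact (A4) gives
$$\mathbb E F(x'')-F(x^*)\le\Phi(x)+\frac L2\mathbb E\|x'-p(x)\|^2\le2\Phi(x).\qquad\square$$

**Remark.** The evaluation count in (a) can be made a worst-case bound. The number of table replacements is binomial with mean at least $6r$, so it exceeds twice its mean with probability at most $e^{-2r}$. Stopping and returning $x^0$ on that event changes the constant $24$ to $26$.

## 9 Lower Complexity Bounds

We now consider arbitrary methods that start at $x^0=0$ and are defined in every dimension. A query $(i,x)$ returns $f_i(x)$ and $f_i'(x)$. Indices and points may be chosen adaptively, and we make no span assumption. The proof runs the resisting oracle of Woodworth and Srebro (2016) against several seeds at once.

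**Theorem 8.** *Let $\kappa\ge2$ and $k\ge n$. Suppose a method uses at most $b$ random bits and $k$ queries. For each integer $1\le r\le2^b$, there are $L$-smooth, $\mu$-strongly convex quadratics $f_i$ such that, with $h=0$, its output $\hat x$ satisfies*
$$\mathbb E\|\hat x-x^*\|^2\ge\frac r{2^{b+1}}\exp\left(-\frac{48rk}{n\sqrt\kappa}\right)\|x^0-x^*\|^2>0.$$

*Proof.* Fix $r$ seeds and run the method on each in turn. Divide the resulting queries into $t_1=\lceil2rk/n\rceil\le3rk/n$ consecutive rounds of at most $n/2$ queries. Append $t_1$ empty rounds.

In a sufficiently large dimension, we construct orthonormal vectors $u_0,\dots,u_{2t_1}$ and index sets $S_t$ of size $n/2$. The terms will be
$$f_i(x)=\frac\mu2\|x\|^2-\langle u_0,x\rangle+\frac{L-\mu}8\sum_{t:\,i\in S_t}\langle u_{t-1}-u_t,x\rangle^2 .$$
Their Hessians lie between $\mu I$ and $LI$.

Choose $u_0$ first. During round $t$, answer using only the summands with index below $t$. After the round, choose $S_t$ among the indices that it did not query. Choose $u_t$ orthogonal to the earlier vectors and to all query points and outputs so far.

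These answers agree with the final functions. For a query in round $t$, summand $t$ is absent from the queried term. Each later summand involves only vectors orthogonal to the query point, so its value and gradient vanish there.

Each summand occurs in exactly half of the terms. Solving $f'(x^*)=0$ therefore gives
$$x^*=C\sum_{t=0}^{2t_1}\cosh\!\big(\tau(2t_1+\tfrac12-t)\big)u_t,\qquad 2\cosh\tau-2=\frac8{\kappa-1},$$
with $C>0$ and $0<\tau\le4/\sqrt\kappa$. The smallest coefficient is at least $e^{-2\tau t_1}$ times the largest.

All $r$ outputs are orthogonal to $u_{t_1},\dots,u_{2t_1}$. Each thus has squared error at least $\frac12e^{-4\tau t_1}\|x^*\|^2$. The chosen seeds have total probability $r2^{-b}$. $\square$

**Corollary 9.** *Let $\kappa\ge2$ and $\epsilon<1/4$, and let $r\ge1$ be an integer. Suppose a method guarantees $\mathbb E\|\hat x-x^*\|^2\le\epsilon\|x^0-x^*\|^2$ using $b$ bits and $k$ queries, where*
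$$n\le k\le\frac{n\sqrt\kappa\,\ln(1/\epsilon)}{96r}.$$
*Then $b\ge\log_2r+\frac12\log_2(1/\epsilon)-1$.*

*Proof.* Apply Theorem 8 with $\min\{r,2^b\}$ seeds. It gives $\epsilon\ge\frac12\min\{r2^{-b},1\}\sqrt\epsilon$. Since $\epsilon<1/4$, the minimum must be $r2^{-b}$, and the claim follows. $\square$

For example, fix $\delta>0$ and let $n$ be large, with $n\ge\kappa^{1+\delta}$ and $\epsilon\le1/n$. Theorem 1 then needs $O_\delta(\log(1/\epsilon)/\log n)$ epochs, and so $O_\delta(\log(1/\epsilon))$ bits in total. Corollary 9 shows that any equally fast method needs $\Omega(\log(1/\epsilon))$ bits.

## 10 Conclusion and Discussion

### 10.1 Summary of contributions

The rates of Finito and SAGA, and the accelerated rates that followed them, do not require an independent choice at each step. They can be attained up to absolute constants with polylogarithmically many random bits per epoch. On large datasets, one random offset and stride per epoch is enough, and the total number of bits is then optimal up to a constant factor.

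### 10.2 Open problems

Our theorems concern modified methods that are given $L$ and $\mu$. We do not know whether undamped SAGA is fast under a strided order. The constants in Algorithm 3 are conservative, and we report no experiments.

When $n$ and $\kappa$ are comparable and $\epsilon\le1/n$, a gap remains. Theorem 2 uses $O(\log^4n\,\log(1/\epsilon))$ bits, while Corollary 9 requires only $\Omega(\log(1/\epsilon))$. When $\kappa\gg n$, it is also open whether the total number of bits must grow with $\sqrt{\kappa/n}$.

## Appendix: Basic Convexity Theorems

The following facts can be found in Nesterov (2004) and Beck (2017).

**(A1)** If $\psi$ is convex and $L$-smooth, then $\|\psi'(x)-\psi'(y)\|^2$ is at most $2LD_\psi(x,y)$, and also at most $L\langle\psi'(x)-\psi'(y),x-y\rangle$.

**(A2)** If $\psi$ is closed, proper and $\mu$-strongly convex, and $v\in\partial\psi(x)$, then for all $u$,
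$$\psi(u)\ge\psi(x)+\langle v,u-x\rangle+\tfrac\mu2\|u-x\|^2.$$
Consequently $\psi(x)-\min\psi\le\|v\|^2/(2\mu)$, and $\langle v-v',x-x'\rangle\ge\mu\|x-x'\|^2$ whenever $v'\in\partial\psi(x')$.

**(A3)** If $\psi$ is closed, proper and convex, its Moreau envelope $y\mapsto\min_u\{\psi(u)+\frac\lambda2\|u-y\|^2\}$ is convex and $\lambda$-smooth. Its gradient is $\lambda(y-\operatorname{prox}^\psi_\lambda(y))$.

**(A4)** If $x^+=\operatorname{prox}^h_L(x-f'(x)/L)$, then $F(x^+)\le F(u)+\frac L2\|x-u\|^2$ for every $u$.
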